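# Computational limits of predicting collective decisions with local social influence on dynamic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A population choosing between two options responds to their intrinsic values and to the choices of neighbours. Liu and Chen showed that, in the weak-selection limit, the time-averaged degree of a dynamic network determines which option prevails. We ask whether any efficiently computable rule survives at a fixed selection intensity $\beta$. Suppose that both options have positive social appeal and that the less valuable one has more. We prove that deciding the prevailing option is then PSPACE-complete for every fixed rational $\beta>0$, however small. This holds with a constant winning margin, for two isomorphic unweighted networks whose average degree is any sufficiently large rational constant. The networks may be disconnected, and their expected durations, written in binary, are exponentially long. If only the less valuable option has social appeal, the problem on weighted networks is PSPACE-complete when $\beta$ times the value difference exceeds 2. For all remaining parameters it is solvable in randomized polynomial time, which completes the classification.

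## 1. Introduction

Groups of people, animals and robots often settle on an option through local interactions. Each member weighs the merits of the options against what its neighbours have chosen, and the neighbours may change over time. A basic aim of the theory is to predict the winner from the structure of the population.

Such predictions are usually derived under weak selection. Su, McAvoy and Plotkin [1] obtained them for cooperation on randomly switching networks. Liu and Chen [2] studied two options, each with an intrinsic value and a social appeal, under introspection dynamics [3]. They found that, to first order in the selection intensity $\beta$, the outcome depends on the networks only through their time-averaged degree. Their expansion fixes the networks and then lets $\beta\to0$. For large networks at a fixed small $\beta$, one might hope to improve it using degree distributions, spectra or higher-order terms.

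Ibsen-Jensen, Chatterjee and Nowak [4] used computational hardness to rule out formulas of this kind, proving PSPACE-completeness for fixation in evolutionary games on graphs. PSPACE-completeness is also known for spatial games [5], for majority and threshold dynamics on undirected graphs with a designed update schedule [6], and for opinion diffusion on directed graphs [7]. These results concern deterministic dynamics or fixation without mutation. In the present model, the update order is random, every update is noisy, and the outcome does not depend on the initial state.

On a static network, the stationary law is a ferromagnetic two-spin system. Such systems admit efficient approximation in large parameter ranges [8–11] and are #BIS-hard at strong external fields [9]. Those results rest on a Gibbs formula, which is lost when the network switches. The limits of prediction on dynamic networks have therefore remained open. Our contributions are as follows.

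(1) Suppose that both appeals are positive and that the less valuable option has the larger one. For every fixed $\beta>0$, we prove that predicting the winner is PSPACE-complete. The hard instances switch, at exponentially long random intervals, between two labellings of one unweighted, possibly disconnected graph of constant average degree. Hence no polynomial-time refinement of the average-degree rule is correct on all dynamic networks, unless P = PSPACE.

(2) If only the less valuable option has social appeal, we prove the same hardness on weighted networks once $\beta$ times the value difference exceeds 2.

(3) We show that these parameter ranges are exact, in the sense that every other choice admits a randomized polynomial-time algorithm.

Section 2 describes the model. Section 3 presents the lower bound, Section 4 treats the remaining parameters, and Section 5 discusses the results. The proofs are in Appendix A.

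## 2. Evolutionary model and the prediction problem

We use the model of [2]. A population of $N$ individuals switches among undirected, loopless networks $G_1,\dots,G_L$ with nonnegative weights $\omega_{ij}$. Individual $i$ holds option $A$ ($s_i=1$) or $B$ ($s_i=0$). The options have intrinsic values $\Pi_A,\Pi_B>0$ and influence strengths $k_A,k_B\ge0$. We name them so that $\Pi_B\ge\Pi_A$.

Let $n_A$ and $n_B$ be the total weights of an individual's current neighbours holding each option. Its perceived utilities are $\Pi_A(1+k_An_A)$ and $\Pi_B(1+k_Bn_B)$. At each step, a uniformly chosen individual compares them by the Fermi rule. In the notation of Table 1, it ends the step with option $A$ with probability

$$
\sigma\big(\beta(an_A-bn_B-c)\big),\qquad \sigma(u)=\frac1{1+e^{-u}}, \tag{1}
$$

whatever it held before. After each step on $G_\delta$, the network is replaced with probability $1/t_\delta$ by a uniformly chosen other one. Here $t_\delta>1$ is its expected duration. A static network is never replaced.

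**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $a=k_A\Pi_A,\ b=k_B\Pi_B$ | social appeals |
| $c=\Pi_B-\Pi_A$ | intrinsic advantage of $B$ |
| $p=\sigma(-\beta c)$ | probability that an isolated individual adopts $A$ |
| $\langle d\rangle$ | average weighted degree, with $G_\delta$ weighted by $t_\delta$ |
| $\langle f_A\rangle$ | stationary mean frequency of $A$ |

Option $A$ *prevails* if $\langle f_A\rangle>1/2$. Theorem 2 of [2] states that, for fixed networks and durations,

$$
\langle f_A\rangle=\frac12+\frac\beta4\Big[\frac{\langle d\rangle}2(a-b)-c\Big]+O(\beta^2). \tag{2}
$$

We say that value and appeal *conflict* if $c>0$ and $a>b$. In that case, Eq. (2) predicts that $A$ prevails above the degree $d^*=2c/(a-b)$.

Fix rational $\Pi_A,\Pi_B,k_A,k_B$ and $\beta>0$. The *prediction problem* takes as input the weights and durations, as rationals in binary, and an integer $E$ in unary that bounds all weights. Given the promise $|\langle f_A\rangle-1/2|\ge1/E$, it asks whether $A$ prevails. Thus hardness cannot come from near ties or from exponentially large weights.

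## 3. Intractable outcomes in dynamic networks

### 3.1. Theoretical analysis

**Theorem 1.** *Suppose that value and appeal conflict, and that either*

*(i) $b>0$, or*

*(ii) $b=0$ and $\beta c>2$.*

*Let $G_0$ be a static network with rational weights, unweighted in case (i), on which $A$ prevails. Let $D$ be any rational number larger than its average degree. Then there is $\varepsilon>0$ for which it is PSPACE-hard to distinguish*

$$
\langle f_A\rangle\ge\tfrac12+\varepsilon\qquad\text{from}\qquad\langle f_A\rangle\le\tfrac12-\varepsilon .
$$

*This holds with $L=2$, with $t_1=t_2$ given in binary, and with isomorphic, possibly disconnected networks of average degree exactly $D$. The networks are unweighted in case (i) and have polynomially bounded weights in case (ii).*

**Remark 1.** Option $A$ prevails on every complete graph of degree above $d^*$ (see the proof of Theorem 2). So every rational $D>d^*+1$ qualifies. If weights are allowed, adding $4^{-N}$ to the weight of every pair makes both networks connected and changes $\langle f_A\rangle$ by $o(1)$ (see the proof of Corollary 1).

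**Remark 2.** One network cannot suffice unless PSPACE equals the polynomial hierarchy. On a static network, the frequency of $A$ is a ratio of two sums of efficiently computable nonnegative Gibbs weights [2]. Such sums can be approximated in $\mathrm{BPP}^{\mathrm{NP}}$ [12].

**Remark 3.** In case (i), the main construction (Lemma 3) does not use the sign of $c$. If $a>b>0$, estimating $\langle f_A\rangle$ to some constant accuracy is therefore PSPACE-hard even when $A$ is also the more valuable option. The static model is then an Ising ferromagnet with fields of one sign, for which this task takes randomized polynomial time [8].

### 3.2. Mechanism of the construction

We make the population simulate a monotone circuit, as in [6]. In $G_1$, one class of blocks holds its values while the other class reads them. In $G_2$, the roles are exchanged. Two obstacles are specific to the present model.

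First, when $\beta$ is small, an individual who consults many unbiased neighbours almost surely adopts the more appealing option $A$. There is no evident way to supply $B$ as a logical constant. We use a bounded number of hubs, isolated in one network, whose chance agreement is amplified in the other. This produces a large block of $B$ with small constant probability. Every gate then has the form $z\vee(u\wedge v)$ and acts as a conjunction only when its guard $z$ is $B$. Reliability is restored by running many copies, in the spirit of von Neumann's multiplexing [13].

Second, a stationary process has no initial configuration. The circuit must erase and restart itself at random times, whose rates we can bound only roughly. We extend the usual dual-rail encoding so that a bounded number of overlapping computations do not interfere.

In case (ii), a group holding $B$ cannot stabilize itself through strong ties. We use weakly coupled blocks that are critical while reading and bistable while holding. Amplifying a small bias by switching on bistability is the principle of the parametron [14].

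### 3.3. Numerical example

The dynamic-network simulations in [2] use $\Pi_A=10$, $\Pi_B=12$, $k_A=0.15$, $k_B=0.1$ and $\beta=0.01$, with average degrees 4 and 20. Here $d^*=40/3$.

Take $G_0=K_{2,m}$. Summing the Gibbs weight over the option of one of the $m$ outer individuals gives the factors

$$
1+e^{0.01}\approx2.010,\qquad e^{0.012}+e^{-0.005}\approx2.007,\qquad e^{0.024}+e^{-0.02}\approx2.004
$$

when the two centres hold $AA$, $AB$ and $BB$, respectively. As $m\to\infty$, both centres hold $A$ with probability tending to one, and the frequency of $A$ tends to $\sigma(0.01)>1/2$. The average degree is below 4. At these parameters, Theorem 1 therefore applies to every rational $D\ge4$, including both simulated degrees.

## 4. Tractable outcomes in dynamic networks

The next result shows that the parameter assumptions of Theorem 1 are needed.

**Theorem 2.** *The following hold for arbitrary dynamic networks.*

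*(i) If value and appeal do not conflict, then for every $\beta>0$ the quantity $\langle f_A\rangle-1/2$ has the same sign as the bracket in Eq. (2).*

*(ii) If $b=0$ and $\beta c\le2$, then $\langle f_A\rangle$ can be estimated within $1/(2E)$, with probability at least $2/3$, by simulating a number of steps polynomial in $N$ and $E$.*

**Remark 4.** The constant 2 corresponds to the Curie–Weiss critical point. For static networks with $b=0$ and fixed edge activity $\gamma>1$, Guo and Lu [10] and Feng, Guo and Yang [11] give efficient algorithms when $e^{\beta c}<\gamma^{\sqrt\gamma/(\sqrt\gamma-1)}$. This bound tends to $e^2$ as $\gamma\downarrow1$. We give a direct proof of (ii) because our networks switch and have arbitrarily small weights.

**Corollary 1.** *The prediction problem is PSPACE-complete if value and appeal conflict and either $b>0$ or $\beta c>2$. For all other parameters, it is solvable in randomized polynomial time.*

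## 5. Discussion

Without a conflict between value and appeal, the rule of Liu and Chen names the winner at every selection intensity. With a conflict and two positive appeals, no efficient rule does so on all dynamic networks at any fixed $\beta>0$, unless PSPACE itself is tractable. This is consistent with Eq. (2), whose error term depends on the networks.

Our instances have constant average degree, but they contain individuals of large degree. At small $\beta$ this is unavoidable, since standard path coupling [15] gives rapid convergence when all degrees are bounded by a constant below $4/(\beta(a+b))$. The instances also use exponentially long durations. We do not know the complexity for polynomially bounded durations, or the threshold for unweighted networks when $b=0$.

## Appendix A

We identify $A$ with 1 and $B$ with 0. A step is generated by a uniformly chosen individual and an independent uniform number in $[0,1]$. The individual adopts $A$ if this number is below the probability (1).

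For Theorem 1, fix a language in PSPACE and an input word. Put $x=1$ if the word belongs to the language and $x=0$ otherwise. The constructions do not depend on $x$, although their analysis does. Asymptotic notation refers to the length of the word, and finitely many short words may be ignored.

### A self-restarting monotone circuit

A *circuit* has finitely many nodes, split into two classes. Each node is a *source* or a *gate*. The inputs of a gate, not necessarily distinct, lie in the other class. Each node feeds at most two gates, and cycles are allowed. A circuit is *plain* if its gates are $u\wedge v$ and $u\vee v$. It is *guarded* if all its gates are $z\vee(u\wedge v)$.

In successive *phases*, the classes take turns being *active* while the other is *held*. The *run with parameter $\pi$* starts with all nodes at $1-x$. In each phase, held nodes keep their values and active gates are evaluated. Each active source independently takes the value $x$ with probability $\pi$, and $1-x$ otherwise.

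**Lemma 1.** *Fix a rational $\pi\in(0,1/2)$. In polynomial time, one can construct a plain circuit, a guarded circuit and a binary integer $R$ with the following properties.*

- *In each circuit, all but an $o(1)$ fraction of the nodes are gates designated as outputs, equally many in each class.*
- *After any given number of at least $R$ phases, whichever class starts, each output equals $x$ with probability $1-o(1)$. For the guarded circuit with $x=0$, this probability is replaced by at least $\pi-o(1)$.*

*Proof.* Encode the configurations of a polynomial-space machine in $\{0,1\}^\ell$, where $\ell$ is polynomial in, and at least, the word length. Each bit of the step map $\Psi$ depends on $O(1)$ bits. The orbit of the initial configuration $u_0$ reaches a fixed point within $T=2^\ell$ steps. We arrange that the first bit is 1 at this fixed point if $x=1$, and is 0 throughout the orbit if $x=0$.

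*Encoding.* Let $j$ be a constant chosen below. Introduce a variable $y_\rho$ for each assignment $\rho$ to at most $j$ coordinates, including the empty assignment. For a set $\mathcal X$ of configurations, define the vector $[\mathcal X]$ by $[\mathcal X]_\rho=1$ if and only if some member of $\mathcal X$ extends $\rho$. Put

$$
\widehat\Psi(y)_\rho=\bigvee_{\phi}\ \bigwedge_{\rho'\subseteq\phi,\ |\rho'|\le j}y_{\rho'} .
$$

Here $\phi$ assigns the $O(j)$ bits on which the coordinates of $\rho$ depend, and ranges over those assignments that produce $\rho$ under $\Psi$. We replace an empty disjunction by the conjunction of all variables. That conjunction vanishes on $[\mathcal X]$ when $|\mathcal X|\le j$, because $j<2^j$. Then

$$
\widehat\Psi([\mathcal X])=[\Psi(\mathcal X)]\qquad\text{whenever }|\mathcal X|\le j. \tag{A.1}
$$

Indeed, if some member of $\mathcal X$ extends $\phi$, the inner conjunction is 1. Otherwise, choose one disagreeing coordinate for each member. The restriction $\rho'$ of $\phi$ to these coordinates has $[\mathcal X]_{\rho'}=0$.

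*Rounds.* Let $\mathsf{start}$ be the conjunction of $K_1$ sources, and let $\mathsf{keep}$ be the disjunction of $K_2$ other sources. One *round* is the update

$$
y_\rho\leftarrow\mathsf{keep}\wedge\big(\widehat\Psi(y)_\rho\vee\mathsf{start}\big), \tag{A.2}
$$

where $\mathsf{start}$ is omitted unless $u_0$ extends $\rho$. The *answer variable* is the one indexed by "first bit equals 1".

Choose successively $K_1=O(\ell)$, an integer constant $e_1$, $K_2=O(\ell)$ and an integer constant $e_2$ such that

$$
(1-\pi)^{K_1}\le T^{-2},\quad \pi^{K_1}\ge T^{-e_1},\quad (1-\pi)^{K_2}\le T^{-e_1-2},\quad \pi^{K_2}\ge T^{-e_2}.
$$

Set $j=e_2+2$. We iterate (A.2) with fresh sources from an arbitrary state.

If $x=1$, consider the last $2T^{e_1+1}$ rounds. With probability at least $1-2/T-e^{-T}$, we have $\mathsf{keep}=1$ in all of them and $\mathsf{start}=1$ in some round of the first half. By (A.1) and monotonicity, the answer variable ends at 1.

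If $x=0$, consider the last $T^{e_2+1}$ rounds. With probability at least $1-e^{-T}$, one of them has $\mathsf{keep}=0$, which sets $y=[\varnothing]$. The probability that some $T$ consecutive rounds among them contain $j$ starts is at most $T^{e_2+1}T^jT^{-2j}=1/T$. Outside these exceptional events, induction from the reset gives $y=[\mathcal X]$, where $\mathcal X$ consists of at most $j-1$ points of the orbit and possibly its fixed point. Hence the answer variable ends at 0.

*Guards.* Write (A.2) as $y\leftarrow\Phi(y)$. For the guarded circuit, take $\ell^2$ copies $y^{(i)}$ of the variables and $\ell^2$ additional sources $z_i$. With $\mathsf{start}$ and $\mathsf{keep}$ shared, update coordinatewise by

$$
y^{(i)}\leftarrow z_i\vee\Phi(\bar y),\qquad \bar y=\bigwedge_{i'}y^{(i')}.
$$

Guarded gates suffice for this. In the computation for copy $i$, replace $u\wedge v$ by $z_i\vee(u\wedge v)$, and write $u\vee v$ as $u\vee(v\wedge v)$.

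The new value of $\bar y$ is at least $\Phi(\bar y)$, with equality if some $z_i=0$. For $x=1$, the previous argument applies by monotonicity. For $x=0$, with probability $1-2^{O(\ell)}(1-\pi)^{\ell^2}=1-o(1)$, some $z_i$ is 0 in each of the rounds considered. The answer variable of copy 1 is then 0 whenever $z_1=0$, which has probability $\pi$.

*Layout.* Insert identity gates, whose inputs all coincide, to obtain fan-out at most two and a layered circuit of even depth $\Lambda$. Place the sources and old variables in layer 0, identify the new variables with the old ones, and let the classes be the layers of each parity. Whenever layer 0 is recomputed, its variables result from one round applied to their values $\Lambda$ phases earlier.

Attach to the answer variable a path of identity gates, of even length at least the square of the number of other nodes. These gates are the outputs. Each carries the answer variable with a polynomial delay, so a sufficiently large $R=2^{O(\ell)}$ works. ∎

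### A drift estimate

The *spin* of an individual is $+1$ if it holds $x$ and $-1$ otherwise.

**Lemma 2.** *Let $X_\tau$ be the mean spin of a set of $n$ individuals after $\tau$ steps. Let $0<\gamma\le1$, let $[X^-,X^+]\subseteq[-1,1]$, and let $\zeta$ be a stopping time. Suppose that, whenever $\tau<\zeta$ and $X_\tau\in[X^-,X^+]$, any selected member receives expected spin at least $X_\tau+\gamma$. Let $\chi$ be the first time that $X_\tau<X^-$. Then*

$$
\Pr(\chi\le\min\{\tau,\zeta\})\le e^{-\gamma n(X_0-X^-)/8}+2\tau e^{-\gamma n(X^+-X^-)/8}. \tag{A.3}
$$

*For $g>0$ and $\tau\ge4N/\gamma$, we also have*

$$
\Pr(X_\tau<X^+-g,\ \tau\le\min\{\chi,\zeta\})\le3\tau e^{-\gamma ng/8}. \tag{A.4}
$$

*Proof.* Put $V_\tau=e^{\gamma n(X^+-X_\tau)/8}$, and suppose that $\tau<\min\{\chi,\zeta\}$. If $X_\tau>X^+$, then $V_{\tau+1}\le e^{\gamma/4}<2$. Otherwise, given that a member is selected, the change $\Delta$ of $\ln V$ satisfies $|\Delta|\le\gamma/4$ and $\mathbb E\Delta\le-\gamma^2/8$. Since $e^\Delta\le1+\Delta+\Delta^2$, both cases give

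$$
\mathbb E[V_{\tau+1}\mid\text{past}]\le\Big(1-\frac{\gamma^2n}{16N}\Big)V_\tau+2 .
$$

The process stopped at $\min\{\chi,\zeta\}$ thus has mean at most $V_0+2\tau$, and Markov's inequality gives (A.3). Moreover, $V_0\le e^{\gamma n/4}$, so iteration yields $\mathbb E[V_\tau;\ \tau\le\min\{\chi,\zeta\}]\le1+2\tau$ for $\tau\ge4N/\gamma$. This gives (A.4). ∎

### Simulation of a circuit by two networks

**Lemma 3.** *In both cases of Theorem 1, there are constants $f_0<f_1$ and $D_0$ with the following property. In polynomial time, one can construct a duration $t$ and networks $H_1,H_2$ on $N_0$ individuals, with average degrees at most $D_0$. They are unweighted in case (i) and have polynomially bounded weights in case (ii).*

*Suppose that they form an isolated part, in either order, of a two-network population with $N=O(N_0)$ and $t_1=t_2=t$. Then the stationary mean frequency of $A$ in this part is at least $f_1-o(1)$ if $x=1$, and at most $f_0+o(1)$ if $x=0$.*

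*Proof.* We use a circuit from Lemma 1, with $\pi$ specified below. Each node is represented by a *block* of individuals, and class $\delta$ is active in $H_\delta$. Choose a polynomially bounded $n$ that is at least the number of nodes and satisfies $\ln R=o(n)$. The size $N_0$ will be polynomial in $n$. Put $t=2^{\lceil\xi n\rceil}$ for a small constant $\xi>0$.

Observe the stationary process at a fixed time. Consider its last $R+2$ *sojourns*, that is, maximal stretches on one network, with the final one cut at the time of observation. Switches occur independently with probability $1/t$ per step, so these lengths are independent and geometric with mean $t$. With probability $1-O(R/\sqrt t)=1-o(1)$, they all lie in $[\sqrt t,t^2]$. We condition on such lengths and on the state at the beginning. The first sojourn is a warm-up, and the others are the phases.

Call an event *negligible* if its probability is $e^{-\Omega(n)}$. There are only $e^{o(n)}$ phases and individuals, so union bounds over them preserve negligibility. In each case, we define when a block *displays* $x$ and prove the following outside a negligible event.

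- **(P1)** A held block that displays $x$ at the start of a phase displays it at the end.
- **(P2)** An active gate displays $x$ at the end of a phase if the inputs displaying $x$ at the start force that value.
- **(P3)** Under a suitable coupling with the run, every active source that receives $x$ in the run displays $x$ at the end of the phase.

Gates are monotone, so a gate with value $x$ in the run is forced by its inputs of value $x$. By induction, (P1)–(P3) imply that every node with value $x$ in the run displays $x$.

**Case (i): construction.** Use the guarded circuit. Choose $\theta\in(0,1/2)$ with $\theta a<(1-\theta)b$. Equation (1) gives the following fact.

> (★) Suppose that an individual has at least $n$ neighbours, of which at most a fraction $\theta$ differ from $x$. Then its update produces $x$ with probability $1-e^{-\Omega(n)}$.

Since $a>b>0$, there are positive integers $w,w'$ with

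$$
\max\Big\{\frac{2b}a,\frac{a-b}b\Big\}<\frac{w'}w<\frac{2a}b. \tag{A.5}
$$

Each block has $m$ members, where $m$ is a constant multiple of $n$ with $(4w+2w'+1)n\le\theta(m-1)$. A block displays $x$ if all its members hold $x$. The edges are as follows.

- A held block is a clique. An active block has no internal edges.
- An active gate $z\vee(u\wedge v)$ is joined to the block of $z$ by a $w'n$-regular bipartite graph, and to those of $u$ and $v$ by $wn$-regular ones. Degrees are added when inputs coincide.
- Each source has $h$ additional *hubs* and $m$ groups of $n$ *leaves*, one group for each block member. When the source is active, every leaf is joined to all $h$ hubs and to its block member. When it is held, its hubs and leaves are isolated.
- The outputs are paired, one from each class. Each pair has $mn$ *observers*. In either network, each observer is joined to one member of the pair's held block, with $n$ observers per member.

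We take the constant $h$ so large that a leaf copies unanimous hubs with probability at least $1-\theta/4$, whichever option they hold and whatever its other neighbour holds. This is possible because $a,b>0$.

There are $O(n^2)$ edges per node and $\Theta(n^2)$ observers per output. Hence the average degrees are bounded, and the observers form a $1-o(1)$ fraction of the individuals.

**Case (i): analysis.** The exponents in (★) and in the other update bounds below do not depend on $\xi$. We choose $\xi$ so that these bounds remain negligible after multiplication by $t^4$. Put $C=\lceil8/\theta\rceil$. Outside a negligible event, every individual is selected after step $CN$ of every sojourn.

A member of a held block has at most $(4w+2w'+1)n$ neighbours outside it. By (★), a held block displaying $x$ does so throughout the phase. This proves (P1).

For (P2), consider $an_A-bn_B$ at a member of an active gate. It is at least $(aw'-2bw)n$ if $z$ displays 1, and at least $(2aw-bw')n$ if $u$ and $v$ display 1. It is at most $((a-b)w-bw')n$ if $z$ and one of $u,v$ display 0. By (A.5), each bound has the required sign and is of order $n$. So every update produces $x$ with probability $1-e^{-\Omega(n)}$.

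For (P3), call an active source *lucky* if its hubs all hold $x$ at the start of the phase and none is selected during the first $CN$ steps. Let $\zeta$ be the first time in the phase at which one of its hubs differs from $x$. Apply (A.4) to each leaf group, with interval $[-1,1-\theta]$, $\gamma=\theta/2$ and $g=\theta$. Outside a negligible event, at all times from $CN$ up to $\zeta$, at most a fraction $\theta$ of each group differs from $x$.

For a lucky source, $\zeta>CN$. By (★), its hubs then keep $x$ throughout the phase, and every block member adopts $x$ at each update after step $CN$. Thus it is negligible that a source is lucky and fails to display $x$.

It remains to bound the probability of luck. Hubs are isolated in the preceding sojourn, so their options are determined by the uniform numbers of their last updates there. For a hub with no such update, a negligible case, use an auxiliary uniform number in the definition of luck. These options are independent of one another and of the sequence of selected individuals. Each equals $x$ with probability at least $\min\{p,1-p\}$.

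Fewer than $N/2$ individuals are hubs. Given the selection times of all other hubs, those of a given source are therefore avoided for $CN$ steps with probability at least $(1-2h/N)^{CN}\ge e^{-3hC}$. So each luck indicator, given all the others in all phases, equals 1 with probability at least $\min\{p,1-p\}^he^{-3hC}$. Fix a positive rational $\pi$ below this constant, which does not depend on the circuit. The indicators dominate independent Bernoulli($\pi$) variables, proving (P3).

Finally, consider an observer. By Lemma 1, its held block displays $x$ at the start of the last sojourn with probability $1-o(1)$ if $x=1$, and at least $\pi-o(1)$ if $x=0$. Given any such state, with probability $1-o(1)$ the block displays $x$ throughout and the observer is updated. An observer adopts $A$ with probability $\sigma(\beta(a-c))$ if its neighbour holds $A$, and with the smaller probability $\sigma(-\beta(b+c))$ otherwise. We may therefore take

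$$
f_1=\sigma(\beta(a-c)),\qquad f_0=(1-\pi)f_1+\pi\,\sigma(-\beta(b+c)).
$$

**Case (ii): construction.** Use the plain circuit with $\pi=1/3$. Add two *anchors*, joined in both networks by an edge of weight $n$. Since $b=0$, every update produces $A$ with probability at least $p$. From any state, both anchors hold $A$ two steps later with probability at least $(p/N)^2$. After that, each step changes an anchor with probability $e^{-\Omega(n)}$. For small $\xi$, outside a negligible event, they hold $A$ throughout all phases. We may thus analyse the process with the anchors frozen at $A$.

Write $\varsigma_j=2s_j-1$ and $K_{ij}=\beta a\omega_{ij}/4$, and label one anchor 0. With sums over non-anchors, the expected new value of $\varsigma_i$ is

$$
\tanh\Big(\sum_jK_{ij}\varsigma_j+h_i\Big),\qquad h_i=\sum_jK_{ij}+2K_{i0}-\frac{\beta c}2 .
$$

By choosing $K_{i0}\ge0$, we can realize any symmetric nonnegative couplings and any fields that satisfy

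$$
\sum_jK_{ij}-h_i\le\beta c/2. \tag{A.6}
$$

Since $\beta c>2$, we can fix a rational $J\in(1,\beta c/2)$ close to 1. Choose a rational $\mu<1/2$ such that the positive root of $X=\tanh(JX)$ lies in $(0.9\mu,1.1\mu)$. We will choose small positive rationals in the order $\xi,\eta,\lambda$, with $\eta\le\min\{\xi/2,J-1\}$.

Each block has $n$ members. The couplings and fields are as follows.

- Two members of a block have coupling $J/n$ if it is held, $1/n$ if it is an active gate, and $(1+\eta)/n$ if it is an active source.
- Each input of an active gate contributes coupling $\lambda/n$ between all members of the two blocks.
- The field is $\lambda\mu$ on active OR gates, $-\lambda\mu$ on active AND gates, and 0 elsewhere.

The left side of (A.6) is at most $J+4\lambda$, so (A.6) holds for small $\lambda$. The average degrees are bounded. A block displays $x$ if its mean spin $X$ is at least $\sqrt\lambda$. Reversing all $\varsigma_i$ exchanges AND with OR, so it suffices to verify (P1)–(P3) for $x=1$.

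**Case (ii): held blocks.** An update in a held block has expected spin at least $\tanh(JX-4\lambda-J/n)$. On $[-1,-1.1\mu]$ and on $[0.7\mu,0.9\mu]$, this exceeds $X$ by a constant independent of $\lambda$, for small $\lambda$ and large $n$. On $[\sqrt\lambda/2,0.9\mu]$, it exceeds $X$ by a constant depending on $\lambda$. The last claim holds because $\tanh(JX)-X$ is concave there and is of order $\sqrt\lambda$ at the left endpoint.

Let $\tau_0$ be a sufficiently large constant multiple of $N$. By (A.4) on the first interval, every held block satisfies $X\ge-1.3\mu$ from step $\tau_0$ to the end of the phase. Now suppose that the block initially displays 1. By (A.3) and (A.4) on the third interval, $X_{\tau_0}\ge0.8\mu$. By (A.3) on the second, $X\ge0.7\mu$ for the rest of the phase.

The first two intervals give failure probability $O(t^4)e^{-c_0n}$, with $c_0>0$ independent of $\xi,\eta,\lambda$. We choose $\xi$ to make this negligible. The third interval is used for only $O(N)$ steps, so its failure probability is negligible for every fixed small $\lambda$. This proves (P1).

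**Case (ii): gates.** Suppose that the inputs of an active gate force the value 1. After step $\tau_0$, the inputs and the field contribute at least $\lambda\mu(0.7-1.3+1)$ for OR and $\lambda\mu(0.7+0.7-1)$ for AND. Both equal $0.4\lambda\mu$. The expected new spin is therefore at least

$$
\tanh(X+0.4\lambda\mu-1/n).
$$

For $X\le2\sqrt\lambda$, we have $\operatorname{artanh}X-X\le O(\lambda^{3/2})$. So for small $\lambda$, the expected new spin exceeds $X$ by a constant on $[-1,2\sqrt\lambda]$. Apply (A.4) with $g=\sqrt\lambda$ to the last $O(N)$ steps of the phase, letting $\zeta$ be the first violation of the bounds on the inputs. This proves (P2).

**Case (ii): sources.** An active source is coupled to no other block. Counted in its own updates, its number $i$ of members holding $A$ is a birth–death chain $P$. Transitions between neighbouring values have probability $\Omega(1/n)$, and the reversible law is

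$$
\nu(i)\propto\binom ni e^{(1+\eta)nX^2/2},\qquad X=\frac{2i}n-1 .
$$

The eigenvalues are nonnegative, since the underlying single-site kernel is an average of orthogonal projections.

Let $I(X)$ be the binary entropy of $(1+X)/2$, in nats. Then $e^{nI(X)}/(n+1)\le\binom ni\le e^{nI(X)}$, and $I(X)+X^2/2$ is concave. It follows that

$$
\min\{\nu(i'),\nu(i'')\}\le(n+1)e^{\eta n/2}\nu(i)\qquad(i'\le i\le i'').
$$

The canonical-path inequality [15, Chapter 13] bounds the inverse spectral gap by

$$
\max_i\frac{\sum_{i'\le i<i''}\nu(i')\nu(i'')(i''-i')}{\nu(i)P(i,i+1)}=O(n^5e^{\eta n/2}).
$$

Outside a negligible event, each active source receives at least $\sqrt t/N$ updates. Since $\eta\le\xi/2$ and $\min_i\nu(i)\ge e^{-O(n)}$, its final law is within $o(1)$ of $\nu$, from any initial state.

The function $I(X)+(1+\eta)X^2/2$ is even and strictly increasing just to the right of 0. For small $\lambda$, we thus have $\nu(|X|<\sqrt\lambda)=e^{-\Omega(n)}$, and the source displays 1 with probability at least $1/3$. Given the past and the sequence of selected blocks, the active sources evolve independently. This proves (P3).

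By Lemma 1, each output displays $x$ at the time of observation with probability $1-o(1)$. The outputs contain all but an $o(1)$ fraction of the individuals. We may therefore take $f_1=(1+\sqrt\lambda)/2$ and $f_0=(1-\sqrt\lambda)/2$. ∎

### Proof of Theorem 1

Let $G_0$ have average degree $d_0<D$ and stationary frequency $f_*>1/2$. Since $p<1/2<f_*$, there are positive rationals $\alpha_0,\alpha_1,\alpha_2$ with sum 1 such that $\alpha_0D_0+d_0<D$ and

$$
\alpha_0f_0+\alpha_1f_*+\alpha_2p<\tfrac12<\alpha_0f_1+\alpha_1f_*+\alpha_2p. \tag{A.7}
$$

To find them, take $\alpha_0$ small and then vary $\alpha_1$.

Choose $N=2N_0/\alpha_0+O(1)$ with $ND/2$ an integer. Define the disjoint unions

$$
G_1=H_1\sqcup H_2\sqcup S,\qquad G_2=H_2\sqcup H_1\sqcup S .
$$

These networks are isomorphic. The static part $S$ contains copies of $G_0$ on $\alpha_1N-O(1)$ individuals. On a further $O(\sqrt N)$ individuals, we add just enough edges to bring the total weight to $ND/2$. The missing weight is nonnegative because $\alpha_0D_0+d_0<D$. In case (i) it is an integer, and in case (ii) one added edge may have fractional weight. All remaining individuals are isolated.

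Each component of $S$ evolves as a slowed copy of its own chain and has its own stationary law. By Lemma 3, $\langle f_A\rangle$ is at least the right side of (A.7), up to $o(1)$, if $x=1$. It is at most the left side, up to $o(1)$, if $x=0$. Any $\varepsilon>0$ smaller than both gaps in (A.7) gives the theorem. ∎

### Proof of Theorem 2

(i) If individual $i$ has weighted degree $d_i^{(\delta)}$ in $G_\delta$, then

$$
an_A-bn_B-c=\frac{a+b}2(n_A-n_B)+g_i^{(\delta)},\qquad g_i^{(\delta)}=\frac{a-b}2d_i^{(\delta)}-c .
$$

The bracket in Eq. (2) is a positively weighted average of the $g_i^{(\delta)}$. Without conflict, they are all nonnegative or all nonpositive.

The chain with every $g_i^{(\delta)}$ replaced by 0 has frequency $1/2$ by symmetry. Couple the two chains using the same networks, individuals and uniform numbers. If all $g_i^{(\delta)}\ge0$, the coupling preserves order, so it has a stationary law in which the original chain dominates. If some $g_i^{(\delta)}>0$, an update of $i$ on $G_\delta$ makes the domination strict with positive probability. Hence $\langle f_A\rangle>1/2$. The nonpositive case is symmetric. The same argument covers the complete graphs in Remark 1.

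(ii) Put $F(u)=\sigma(u-\beta c)$ and $\psi(z)=z-pz^3/12$. The function $\psi$ is increasing and concave on $[0,1]$. We first show that

$$
1-\frac{F(v)}{F(u)}\le\psi\Big(1-\frac vu\Big)\qquad(0\le v\le u,\ u>0). \tag{A.8}
$$

Let $\varphi(r)=r/F(r)$. We claim that, for $r\ge0$,

$$
\varphi'(r)=1-(r-1)e^{\beta c-r}\ge\frac{(r-2)^2}{\max\{r,2\}^2}.
$$

For $r\le1$, this follows from $\varphi'\ge1$. For $r\ge1$, put $y=r-2$, so that $\varphi'(r)\ge1-(1+y)e^{-y}$. If $y\le0$, the last expression equals $\int_0^yse^{-s}\,ds\ge y^2/2$. If $y\ge0$, it is at least $y^2/(2+2y+y^2)\ge y^2/r^2$, since $e^y\ge1+y+y^2/2$. This proves the claim.

Consequently, $\varphi'(r)\ge(r-\min\{u,2\})^2/u^2$ on $[0,u]$. Hence

$$
\frac{F(v)}{F(u)}-\frac vu=\frac{F(v)}u\int_v^u\varphi'(r)\,dr\ge\frac{p(u-v)^3}{12u^3},
$$

which is (A.8).

Couple the stationary process $\mathbf s$ monotonically with a copy $\mathbf s^+$ started from all $A$. Condition on the networks, the selected individuals, the initial state and the entire trajectory of $\mathbf s^+$. The uniform numbers remain independent, each restricted to an interval. Let $z_i$ be the conditional probability that $s_i<s_i^+$ at the current time, and put $Z=\max_iz_i$.

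Suppose that $i$ is selected. Let $u$ and $v$ be the values of $\beta an_A$ in $\mathbf s^+$ and $\mathbf s$. There is no disagreement after the update if $u=0$ or if $\mathbf s^+$ adopts $B$. Otherwise, the uniform number is uniform on $[0,F(u)]$, and

$$
\mathbb E\Big[1-\frac vu\Big]=\frac{\sum_j\omega_{ij}z_j}{\sum_j\omega_{ij}s_j^+}\le Z,
$$

because $z_j=0$ whenever $s_j^+=0$. By (A.8) and Jensen's inequality, the new $z_i$ is at most $\psi(Z)$.

Thus $Z$ never increases, and it falls to at most $\psi(Z)$ in any *sweep*, meaning an interval in which everyone is selected. Since $\psi(Z)^{-2}\ge Z^{-2}+p/6$ for $Z>0$, we have $Z\le1/(8E)$ after $O(E^2)$ sweeps. A sweep has mean length $O(N\log N)$. By Markov's inequality, after $O(E^3N\log N)$ steps, the expected frequency in $\mathbf s^+$ is within $1/(4E)$ of $\langle f_A\rangle$. Averaging $O(E^2)$ independent simulations, each with a stationary initial network, proves (ii). ∎

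### Proof of Corollary 1

By Theorems 1 and 2 and Remark 1, only membership in PSPACE remains. The joint chain has $K=L2^N$ states. Its nonzero transition probabilities are at least $2^{-\mathrm{poly}}$ in the input size, and they can be computed to polynomially many bits in polynomial time.

By the Markov chain tree theorem [16], each stationary probability is proportional to a sum, over spanning trees directed towards that state, of products of $K-1$ off-diagonal transition probabilities. Relative errors of at most $1/(10KE)$ in these entries therefore change $\langle f_A\rangle$ by less than $1/(2E)$.

Round the entries to dyadic rationals at this precision. By the matrix-tree theorem, the tree sums are principal minors of the resulting Laplacian. Determinants of integer matrices can be computed in space polylogarithmic in the size of the matrix's description [17]. Recomputing entries on demand thus decides the problem in polynomial space.

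The same perturbation bound justifies Remark 1. There $K=2^{N+1}$, and the added weights cause relative errors $O(N4^{-N})$. ∎
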